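# Finite MDPs That Shadow Nondegenerate Recurrent Stochastic Control Systems Forever: A Time-Change Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a finite Markov decision process (MDP) can reproduce a continuous-time stochastic control system over an infinite horizon with no failure probability, provided trajectories are compared up to a change of time. We consider Lipschitz systems with compact input sets and bounded, uniformly nondegenerate, uncontrolled noise, whose state returns to a bounded set uniformly over the inputs. No incremental stability or controllability is assumed. For every $\varepsilon>0$, the ordinary grid abstraction with a small enough sampling time has the following property. Every policy of the MDP is matched by a causal randomized controller of the system, and every progressively measurable input is matched by a policy, so that the two trajectories stay $\varepsilon$-close forever with probability one. Distance is measured in a metric that shrinks the neighbourhoods of infinity. Consequently, a single MDP bounds from both sides the optimal probability of every next-free temporal logic formula, with the atomic sets enlarged by $\varepsilon$ and no additive or multiplicative loss. For subsystems with bounded internal inputs, we also prove a local synthesis theorem whose sampling time does not depend on the network. The required sampling time is shown to exist but is not estimated.

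## 1. Introduction

**Motivations.** Finite abstractions are built in order to synthesize controllers against specifications such as those of linear temporal logic (LTL). These specifications concern a whole trajectory, whereas the usual guarantees concern finitely many samples of it. Nejati and Zamani [NZ20] relate networks of continuous-time stochastic systems to finite MDPs through storage functions. They bound the probability of an $\varepsilon$-deviation at the first $T_d$ sampling instants. The bound becomes vacuous as $T_d\to\infty$ and does not cover the times between samples. It also works in one direction only, so a failed synthesis on the MDP does not exclude a good continuous-time controller.

Some loss looks unavoidable, since each transition of the MDP is slightly wrong and, without contraction, nothing appears to absorb the errors. We show that the loss disappears when the two models are not required to share a clock.

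**Related Literature.** Simulation functions and incremental stability yield bounds in probability or in moments [JP09, ZMM+14, NZ20]. Markov chain approximations of controlled diffusions converge weakly on bounded time intervals [KD01]. In discrete time, unbounded horizons have been treated by charging a probability defect at each transition [HS21], or by resolving the discretization error adversarially [MMSS24, ML23]. Our use of completeness up to a small perturbation follows [ML23].

Several ingredients of our proof come from elsewhere. Prescribing the law of a stopped process is the subject of Skorokhod embedding [Ros71]. Lyons and Sullivan [LS84] used randomized stopping to extract an exact Markov chain from Brownian motion; their chain is uncontrolled and its jumps are not local. We also use Serrin's barrier method [Ser56] and reflection coupling [LR86]. The transfer of temporal formulae between retimed trajectories is in the spirit of [DMP15].

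**Contributions.** Under Assumptions 2.2 and 2.3 (nondegenerate noise and uniform return), we prove that weak approximation on bounded time intervals implies almost sure approximation for all time, up to a time change (Theorem 3.2). This holds for every family of MDPs that is consistent in the sense of Definition 2.5, including the ordinary grid abstractions. It holds in both directions and for all history-dependent controllers. We know of no earlier result of this kind.

We deduce two-sided bounds for next-free LTL (Theorem 3.3). For networks, the matrix inequality of [NZ20], applied to ordinary storage functions, gives the return property (Theorem 4.1). When internal inputs are bounded and each subsystem has the return property, synthesis can be done locally with a discretization independent of the network (Theorem 4.2).

**Recent Works.** Kordabad et al. [KMMS26] preserve LTL exactly by sampling a diffusion when a hysteretic label changes, but do not discretize its state. Gracia and Lahijanian [GL26] prove asymptotic optimality of uncertain MDP abstractions in discrete time over finite horizons. Bayraktar et al. [BKPY26] use finite models for discounted and ergodic costs. Saharsh et al. [SBS+26] obtain compositional bisimulations in moments under incremental stability. Here one finite MDP, without uncertainty sets, serves all next-free formulae and all horizons at once.

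## 2. Notations and Model Classes

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$. A finite set cannot follow an unbounded path in this norm, so we compare states by
$$d(x,y):=\min\Big\{\|x-y\|,\ \frac1{1+\|x\|}+\frac1{1+\|y\|}\Big\}.$$
On a bounded set, small $d$-distances are Euclidean. Every continuous output map with a limit at infinity is uniformly continuous for $d$.

The *Fréchet distance* between two curves or finite sequences is the infimum of the largest $d$-distance that occurs when both are traversed from start to end, with pauses but no backtracking. Laws on $C([0,\infty);\mathbb R^n)$ are compared in the Prokhorov metric of locally uniform convergence.

### 2.2. Continuous-Time Stochastic Control Systems

**Definition 2.1.** A continuous-time stochastic control system (ct-SCS) is a tuple $\Sigma=(\mathbb R^n,U,W,f,\sigma,h)$ with dynamics
$$\mathsf d\xi(t)=f(\xi(t),\nu(t),w(t))\,\mathsf dt+\sigma(\xi(t))\,\mathsf d\mathbb W_t .$$
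The external input set $U$ is a compact subset of a Euclidean space, and $W$ is the internal input set. The internal output map $h$ and the map $\sigma:\mathbb R^n\to\mathbb R^{n\times n}$ are Lipschitz, and
$$\|f(x,u,w)-f(x',u',w')\|\le \mathscr L\big(\|x-x'\|+(1+\|x\|)\|u-u'\|+\|w-w'\|\big).$$
An input is *admissible* if it is progressively measurable for some filtration in which $\mathbb W$ is a Brownian motion. The system is *closed* if it has no internal input.

Admissible inputs are thus causal, and may use memory and randomization.

**Assumption 2.2.** The matrices $\sigma(x)$ are invertible, and $\sigma$ and $\sigma^{-1}$ are bounded.

**Assumption 2.3.** There is a ball whose hitting time $T_0$ satisfies $\mathbb P(T_0>t)\to0$ as $t\to\infty$, uniformly over admissible inputs and over initial states in any bounded set.

Assumption 2.3 allows multiple equilibria, limit cycles and chaotic drift. If a task ends when the state leaves a bounded set, the assumption can always be arranged by adding an inward drift outside that set.

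### 2.3. Finite Abstractions of ct-SCS

**Definition 2.4.** The *grid abstraction* $\widehat\Sigma_\tau$ with sampling time $\tau$ has state set $\hat X=\tau^2\mathbb Z^n\cap[-\tau^{-1/4},\tau^{-1/4}]^n$ and dynamics
$$\hat\xi(k+1)=\Pi\Big(\hat\xi(k)+\tau f(\hat\xi(k),\hat\nu(k),\hat w(k))+\sqrt\tau\,\sigma(\hat\xi(k))\,\varsigma(k)\Big).$$
Here $\Pi$ rounds coordinatewise to the nearest point of $\hat X$. The $\varsigma(k)$ are independent standard Gaussian vectors with coordinates clipped at $\pm\tau^{-1/4}$. The input set $\hat U\subseteq U$ is a finite $\tau$-net in the maximum norm, and so is $\hat W\subseteq W$ when $W$ is compact.

Policies may be randomized and history dependent. When a run is regarded as a continuous path, we interpolate it linearly with time step $\tau$. The main theorem uses only the following properties.

**Definition 2.5.** A family of finite MDPs $\widehat\Sigma_\tau$ with states in $\mathbb R^n$ is *consistent* with a closed ct-SCS $\Sigma$ if the following hold as $\tau\to0$.

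- **(C1)** The length of the longest possible transition tends to zero.
- **(C2)** For $\hat x\in\hat X$, consider the set of path laws of $\Sigma$ from $\hat x$ under admissible inputs, and the set of path laws of $\widehat\Sigma_\tau$ from $\hat x$ under policies. Their Hausdorff distance tends to zero, uniformly for $\hat x$ in bounded sets.
- **(C3)** For all small $\tau$, a fixed bounded set is reached almost surely from every state under every policy.

**Proposition 2.6.** *Under Assumption 2.2, the grid abstractions of a closed ct-SCS are consistent with it.*

Condition (C2) is the classical kind of convergence studied in [KD01]. All proofs are in the Appendix.

## 3. Almost Sure Shadowing

**Definition 3.1.** A path $\xi$ and a run $\hat\xi$ *$\varepsilon$-shadow* each other if there are times $0=t_0<t_1<\cdots$, with $t_k\to\infty$, such that
$$d(\xi(t),\hat\xi(k))\le\varepsilon\qquad\text{for all }k\in\mathbb N,\ t\in[t_k,t_{k+1}).$$

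**Theorem 3.2.** *Let a closed ct-SCS $\Sigma$ satisfy Assumptions 2.2 and 2.3, and let $(\widehat\Sigma_\tau)$ be consistent with it. For every $\varepsilon>0$ and bounded $X_0\subset\mathbb R^n$ there is $\tau_0>0$ with the following property. Let $\tau\le\tau_0$, and take initial states $x_0\in X_0$ and $\hat x_0\in\hat X$ with $\|x_0-\hat x_0\|\le\tau_0$. Then:*

1. *For every policy of $\widehat\Sigma_\tau$, there are an admissible input of $\Sigma$ and a coupling under which $\xi$ and $\hat\xi$ almost surely $\varepsilon$-shadow each other.*
2. *For every admissible input of $\Sigma$, there are a policy of $\widehat\Sigma_\tau$ and a coupling with the same property.*

The controllers on both sides are causal. The times $t_k$ need not be stopping times, and the two inputs need not agree under the coupling.

Consider formulae built from Borel subsets of $\mathbb R^n$ with $\wedge$, $\vee$, until $\mathsf U$, and its dual, release $\mathsf R$. Every next-free LTL formula has this form. On a path, $\varphi_1\mathsf U\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\ge t$ and $\varphi_1$ holds on $[t,t')$. Let $\varphi^\varepsilon$ be obtained by replacing each atomic set with its closed $\varepsilon$-neighbourhood for $d$. Write $V(\varphi)$ for the supremum of the satisfaction probability over admissible inputs, and $\hat V(\varphi)$ for the supremum over policies.

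**Theorem 3.3.** *In the setting of Theorem 3.2, every such formula satisfies*
$$\hat V(\varphi)\le V(\varphi^\varepsilon)\qquad\text{and}\qquad V(\varphi)\le\hat V(\varphi^\varepsilon).$$
*In particular, $\hat V(\varphi)\le V(\varphi^\varepsilon)\le\hat V(\varphi^{2\varepsilon})$.*

One may read $V$ with inner probabilities in the first inequality and outer probabilities in the second, so measurability of continuous-time satisfaction plays no role. The threshold $\tau_0$ does not depend on $\varphi$.

**Remark 3.4.** The time change is necessary. For small $\varepsilon$, the path $\xi|_{[0,\tau)}$ has $d$-diameter greater than $2\varepsilon$ with positive probability, so $t_k=k\tau$ fails for every MDP.

**Remark 3.5.** Assumption 2.2 cannot simply be dropped. Take $\sigma=0$ and a drift in $\mathbb R^4$ that points inward far away and rotates an invariant torus with frequencies $(1,\sqrt2)$. Suppose a finite Markov chain shadows an orbit on the torus for small $\varepsilon$. Its angles, lifted to $\mathbb R^2$, stay near a line of irrational slope. Any closed walk of the chain can be repeated, so its integer winding vector must be zero. The lifted chain is then bounded, while the lifted orbit is not.

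## 4. Compositional Abstractions for Interconnected Systems

### 4.1. Interconnected Stochastic Control Systems

Let $\Sigma_1,\dots,\Sigma_N$ be driven by independent Brownian motions, and let $M$ be a matrix with $M\prod_i h_i(\mathbb R^{n_i})\subseteq\prod_iW_i$. As in [NZ20], the interconnection $\mathcal I(\Sigma_1,\dots,\Sigma_N)$ is the closed system given by $[w_1;\dots;w_N]=M[h_1(x_1);\dots;h_N(x_N)]$. Grid abstractions are interconnected by the same rule, with $\hat W_i$ taken to be the finite set of values it produces.

**Theorem 4.1.** *Let each $\Sigma_i$ satisfy Assumption 2.2 and have generator $\mathcal L_i$. Suppose there are $C^2$ functions $S_i\ge0$, unbounded increasing functions $\alpha_i\ge0$, constants $\psi_i$ and symmetric matrices $\bar X_i$ such that, for all states and inputs,*
$$\mathcal L_iS_i\le-\alpha_i(\|x_i\|)+\psi_i+\begin{bmatrix}w_i\\h_i(x_i)\end{bmatrix}^T\bar X_i\begin{bmatrix}w_i\\h_i(x_i)\end{bmatrix}.$$
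*Suppose also that, for some weights $\mu_i>0$,*
$$\sum_i\mu_i\begin{bmatrix}(My)_i\\y_i\end{bmatrix}^T\bar X_i\begin{bmatrix}(My)_i\\y_i\end{bmatrix}\le0\quad\text{for all }y.\tag{4.1}$$
*Then Theorems 3.2 and 3.3 hold for $\mathcal I(\Sigma_1,\dots,\Sigma_N)$ and the interconnection of the grid abstractions.*

Condition (4.1) is the matrix inequality of [NZ20]. Here, however, each storage function involves a single trajectory, so no incremental property is required. The threshold $\tau_0$ depends on the network.

### 4.2. Local Synthesis

When each subsystem has its own specification, that dependence can be removed by treating the internal input as an adversary.

**Theorem 4.2.** *Let $\Sigma$ have a compact internal input set and satisfy Assumptions 2.2 and 2.3 with $(\nu,w)$ as input. For every $\varepsilon>0$ and bounded $X_0$ there is $\tau_0>0$ such that the following holds for all $\tau\le\tau_0$, $x_0\in X_0$ and formulae $\varphi$.*

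*Suppose a deterministic finite-memory policy of the grid abstraction, started at $\Pi(x_0)$, enforces $\varphi$ with probability at least $p$ against every causal choice of $\hat w$. Then for each $p'<p$ there is a causal randomized controller, observing only $\xi$ and $w$, that enforces $\varphi^\varepsilon$ with probability at least $p'$ against every admissible $w$.*

The controller depends on $p'$, but the abstraction does not. In any interconnection the internal input of a subsystem is admissible. The guarantee therefore holds for every network size and topology, with $\tau_0$ determined by the subsystem alone.

## 5. Construction of Shadowing Controllers

We cut both trajectories into *cycles*. During a cycle, one system imitates the other up to a small error in law. We remove this error exactly, in two moves. First, a small change in the rule that ends the cycle makes the laws of the discretized endpoints equal. Second, the remaining discrepancy is passed along chains of nearby paths with the same endpoint. No error is then left for the next cycle.

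### 5.1. Steps, Labels and Words

Fix $\varepsilon<1$. Choose $R\ge100/\varepsilon$ so that $X=[-R,R)^n$ contains, with margin $1$, the set $X_0$, the ball of Assumption 2.3 and the set in (C3). Tile $X$ by half-open cubes of side $\ell$, called *cells*, with centres $x_c$. A *region* is a cell or a connected component of $\mathbb R^n\setminus X$. Put $F(b)=\{b\}$ if the region $b$ is a cell. Otherwise let $F(b)$ be the set of cells touching $b$.

With $r=L\ell$, define
$$E_c(s)=\{x_c+\sigma(x_c)y:\|y\|<s\},\qquad A_c=\{x_c+\sigma(x_c)y:r<\|y\|<2r\}.$$
We first take $L$ large, depending only on $n$ and the bounds in Assumption 2.2, and then take $\ell$ small. In particular, $E_c(r/2)$ contains the ball of radius $2\sqrt n\,\ell$ around $x_c$, and $E_c(2r)$ has diameter at most $\varepsilon/100$.

Refine the tiling to a tiling of $\mathbb R^n$ by half-open *pixels* of side $\delta\le\ell/(100n)$. A *label* is a pair $j=(c,q)$ of a cell and a pixel meeting $A_c$. Its size is $|j|=\operatorname{vol}(A_c\cap q)$, which is positive because $A_c$ is open. The sum $\sum_j|j|$ does not depend on $\delta$. **Constants denoted by $C$ never depend on $\delta$, $\tau$ or the input.**

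A continuous path *starts at* a pixel $q$ if its initial point is within $\delta$ of $q$. We use only pixels meeting $X$ or some $A_c$. A *step* from a pixel $q$ in a region $b$ is defined as follows, with fresh independent auxiliary variables.

1. If $b$ is a cell, set $c=b$. Otherwise draw $s$ uniformly from $(\ell/4,\ell/2)$ and wait until the path hits $[-R+s,R-s]^n$. Add a uniform vector from $[-\ell/8,\ell/8]^n$ to the hitting point, and let $c\in F(b)$ be the cell containing the result.
2. Draw $s'$ uniformly from $(r,2r)$ and wait until the path leaves $E_c(s')$. If the exit point lies in the pixel $q'$, the step has label $(c,q')$, and the next step is taken from $q'$.

Throughout the step, the path is within $d$-distance $\varepsilon/10$ of $x_c$.

**Lemma 5.1.** *For every admissible solution and every step from a pixel in a region $b$,*
$$C^{-1}|j|\le\mathbb P(\text{the step has label }j\mid\text{past})\le C|j|\tag{5.1}$$
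*if the cell of $j$ belongs to $F(b)$. Other labels do not occur. The upper bound also holds conditionally on any stopping time at which the path has not yet moved more than $\ell/10$ during the step.*

Write $c\to c'$ if $c'\in F(b)$ for some region $b$ meeting $A_c$. A *word from $b$* is a nonempty sequence $c_1\to\cdots\to c_k$ with $c_1\in F(b)$. The cells of successive steps always form a word. Two words from $b$ are *neighbours* if they have the same last cell and their sequences of centres are at Fréchet distance at most $\varepsilon/2$.

**Lemma 5.2.** *There is an integer $m$ such that, from every region, each cell is the last cell of some word of length $m$. Moreover, for each region $b$ there is a finite prefix-closed set $\mathcal T_b$ of words from $b$ such that:*

1. *it contains all words of length at most $m+2$;*
2. *it contains either all or none of the one-cell extensions of each of its words;*
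3. *its words with any given last cell form a connected graph under the neighbour relation.*

These objects do not depend on $\delta$.

### 5.2. Exact Matching of One Cycle

The *reference rule* ends a cycle as follows. After each step, stop if the current word is a leaf of $\mathcal T_b$, and otherwise stop with probability $1/2$. The *outcome* is the pair $(\omega,j)$ formed by the final word and the final label.

Given the labels $j_1,j_2,\dots$, this rule stops at steps $m$ and $m+1$ with probabilities $2^{-m}$ and $2^{-m-1}$. For a function $g$ on labels with $|g|\le2^{-m-1}$, the *$g$-rule* replaces these two probabilities by
$$2^{-m}+g(j_m)\qquad\text{and}\qquad2^{-m-1}-g(j_m),$$
and leaves the others unchanged. It is again a causal randomized stopping rule.

The *profile* of a random path is the array
$$\alpha(\omega,j)=\mathbb P\big(\text{the first }|\omega|\text{ cells form }\omega,\ j_{|\omega|}=j\big),\qquad\omega\in\mathcal T_b.$$
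We compare profiles in the norm $\|\alpha\|_*=\max_{\omega,j}|\alpha(\omega,j)|/|j|$.

**Lemma 5.3.** *There is $\eta>0$, independent of $\delta$, with the following property. Let two random paths start at the same pixel and have almost surely finite steps. Suppose that the first satisfies (5.1) conditionally on its earlier labels, and that their profiles differ by at most $\eta$. Then, for some $g$, the outcome of the first under the $g$-rule and the outcome of the second under the reference rule can be coupled so that the labels are equal and the words are neighbours.*

**Lemma 5.4.** *Let $\eta'>0$.*

1. *For all small $\delta$ the following holds. If $x$ and $x'$ are within $\delta$ of the same pixel, every admissible solution from $x$ has a reflected copy from $x'$, with the same input, whose profile differs by at most $\eta'$.*
2. *For fixed $\delta$ there is $\gamma>0$ with the following property. If an admissible solution and another random continuous path start at the same pixel and have laws at Prokhorov distance at most $\gamma$, their profiles differ by at most $\eta'$.*

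## 6. Case Study

Consider the ring of $100$ rooms from [NZ20], with heater inputs $\nu_i\in[0,1]$:
$$\mathsf dT_i=\big(-(0.105+0.01\nu_i)T_i+0.5\nu_i+0.05w_i-0.005\big)\mathsf dt+0.5\,\mathsf d\mathbb W_i,\qquad w_i=T_{i-1}+T_{i+1}.$$
For $S_i=T_i^2$, Young's inequality gives
$$\mathcal L_iS_i\le-0.005\,T_i^2+50.25+\big(0.1\,w_iT_i-0.2\,T_i^2\big).$$
The adjacency matrix of the ring satisfies $M\preceq2I$, so (4.1) holds with $\mu_i=1$, and Theorem 4.1 applies. It still applies if any bounded Lipschitz function of $T_i$ is added to the drift, since this changes only $\psi_i$. Such a term can make each room bistable.

Let $\varphi_K$ require room $1$ to alternate $K$ times between $T_1\le20$ and $T_1\ge21$ before any room leaves $[17,24]$. Its optimal probability tends to zero as $K\to\infty$, so a lower bound with a fixed additive error eventually says nothing. Theorem 3.3 gives
$$\hat V(\varphi_K)\le V(\varphi_K^\varepsilon)\le\hat V(\varphi_K^{2\varepsilon})\qquad\text{for every }K,$$
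with one abstraction. The middle term is the optimum over all continuous-time controllers.

If the temperatures passed between rooms are saturated, say to $[0,50]$, each room satisfies the hypotheses of Theorem 4.2. One single-room abstraction then serves for local specifications in rings of every size.

## 7. Discussion

Under nondegenerate noise and uniform return, a fine grid MDP and the original system have the same closed-loop behaviours, up to a spatial error $\varepsilon$ and a change of time. This holds with probability one over an infinite horizon.

The result has three main limitations. First, it is qualitative: the proof gives no usable value of $\tau_0$, and the refined controllers use randomization and memory. Second, deadlines and input costs are not transferred. Third, degenerate noise is not covered, which excludes the affine systems of [NZ20] with scalar noise in dimension $n>1$. Finding the best dependence of $\tau_0$ on $\varepsilon$ and treating hypoelliptic systems are left open.

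## 8. Appendix

We use three standard facts about weak solutions [SV79, KD01].

- Conditioning at a stopping time and concatenation preserve admissibility.
- Admissible laws with bounded initial states are tight. Their limits solve $\mathsf d\xi=b_t\,\mathsf dt+\sigma(\xi)\,\mathsf d\mathbb W$ with an adapted drift satisfying $\|b_t\|\le\max_u\|f(\xi(t),u)\|$.
- Under Assumption 2.2, mean exit times from a bounded set are uniformly bounded over all these processes.

**Proof (Proposition 2.6).** Transitions have length $O(\tau^{1/4})$, which gives (C1).

On $\hat X$, drift and rounding move the state by $O(\tau^{3/4})$. Under every input, the noise term is within $\sqrt\tau/4$ of $-\sqrt\tau\,\hat x/\|\hat x\|$ with positive probability. Clamping to the cube does not increase the norm. So for small $\tau$ and $\|\hat x\|\ge1$, the norm drops by at least $\sqrt\tau/2$ with positive probability. As the MDP is finite, (C3) follows.

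For (C2), let $\varsigma(k)$ be the clipped version of $(\mathbb W_{(k+1)\tau}-\mathbb W_{k\tau})/\sqrt\tau$. We convert inputs in two ways.

- Given a policy, put $\nu(t)=\hat\nu(k)$ on $[k\tau,(k+1)\tau)$.
- Given an admissible $\nu$, choose $\hat\nu(0)$ arbitrarily. For $k\ge1$, let $\hat\nu(k)$ be a point of $\hat U$ nearest to $\nu(s_k)$, where $s_k$ is drawn independently and uniformly from $((k-1)\tau,k\tau)$.

In the second case $\varsigma(k)$ is independent of the past and of $\hat\nu(k)$, so $\hat\xi$ has the law of a run under some policy.

Fix a horizon $T$ and first ignore clamping. In both cases, $\hat\xi(k)-\xi(k\tau)$ is a sum of drift and martingale terms that are Lipschitz in the earlier errors, plus remainders. The remainders come from the variation of $\xi$ within sampling intervals, from rounding of states and inputs, and from clipping. In the second case there are also two unmatched end intervals and the martingale
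$$\sum_k\Big(\tau f(\hat\xi(k),\nu(s_k))-\int_{(k-1)\tau}^{k\tau}f(\hat\xi(k),\nu(s))\,\mathsf ds\Big).$$
The maximum of each remainder over $k\tau\le T$ has mean square $O(\tau)$. Doob's and Gronwall's inequalities give
$$\mathbb E\max_{k\tau\le T}\|\hat\xi(k)-\xi(k\tau)\|^2=O(\tau),\tag{8.1}$$
uniformly over inputs and bounded initial states. The probability of clamping before time $T$ tends to zero with the same uniformity. Together with tightness of $\xi$, this proves (C2). ∎

**Proof (Lemma 5.1).** We first prove an exit estimate in the unit ball. Let $Y$ have an adapted drift bounded by $\kappa$ and diffusion matrix $a(Y)$, where $\|a-I\|\le\kappa$ and $a$ is $\kappa$-Lipschitz. We claim that, for $\kappa$ small depending on $n$, the exit law of $Y$ is within a factor $4$ of the Brownian exit law from the same point.

Fix $z$ on the unit sphere. Put $\rho=\|x-z\|$ and $D=1-\|x\|^2\le2\rho$. Let $\mathcal A=\frac12\operatorname{Tr}(a(x)\nabla^2)+b\cdot\nabla$ for any vector $b$ with $\|b\|\le\kappa$. Define
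$$k_0=D\rho^{-n},\qquad k=D\,\|a(z)^{-1/2}(x-z)\|^{-n},\qquad v=6D\rho^{1/2-n}-D^{3/2}\rho^{-n}.$$
Here $k_0$ is the Poisson kernel, $k=(1+O(\kappa))k_0$ and $|v|\le Ck_0$.

Split $k$ according to $D=-2z\cdot(x-z)-\rho^2$. The operator $\operatorname{Tr}(a(z)\nabla^2)$ annihilates the first part. The second part is homogeneous of degree $2-n$ in $x-z$ and is harmonic when $a(z)=I$, so this operator maps it to $O(\kappa\rho^{-n})$. We also have $\|\nabla k\|\le C\rho^{-n}$, $\|\nabla^2k\|\le C\rho^{-n-1}$ and $\|a(x)-a(z)\|\le\kappa\rho$. Hence $|\mathcal Ak|\le C_1\kappa\rho^{-n}$ for some $C_1=C_1(n)$.

Direct differentiation gives
$$\Delta(D\rho^{1/2-n})=-\rho^{1/2-n}-\tfrac12\big(n-\tfrac12\big)D\rho^{-n-3/2},$$
$$\Delta(D^{3/2}\rho^{-n})=3(1-D)D^{-1/2}\rho^{-n}-nD^{3/2}\rho^{-n-2}.$$
Since $D\le2\rho$, it follows that $\Delta v\le-3D^{-1/2}\rho^{-n}$. Also $\|\nabla v\|+\|\nabla^2v\|\le CD^{-1/2}\rho^{-n}$. Thus $\mathcal Av\le-\rho^{-n}$ for small $\kappa$.

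The kernels $K_\pm=k\pm C_1\kappa v$ therefore satisfy $\mathcal AK_+\le0\le\mathcal AK_-$, and both lie in $[k_0/2,2k_0]$. Integrate them in $z$ against a continuous function $\phi\ge0$, and apply Itô's formula up to the exit from smaller concentric balls. Letting the radius tend to $1$ shows that $\mathbb E\phi(Y_{\rm exit})$ is within a factor $4$ of the Poisson integral of $\phi$ at $Y_0$. This proves the claim.

Now map $E_c(s')$ affinely onto the unit ball and rescale time. The claim applies with $\kappa=O(r)$, and the initial point lies in the ball of radius $1/2$. Averaging over $s'$ shows that the exit point has density between $C^{-1}$ and $C$ on $A_c$. This also holds from a stopping time as in the statement, since the auxiliary variables are independent of the path up to that time.

It remains to bound from below the probability of selecting a given $c\in F(b)$ when $b$ is not a cell. Take a curve that runs through $b$ and then enters $X$ perpendicularly through the centre of an outer face of $c$. A path in a thin tube around this curve selects $c$. By the support theorem, the driftless diffusion follows such a tube during unit time with probability at least $p_0>0$, uniformly over the bounded set of initial points. The drift is bounded on the tube. By Girsanov's theorem and the Cauchy–Schwarz inequality, every admissible solution follows it with probability at least $p_0^2/C$. ∎

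**Proof (Lemma 5.2).** Let $c,c'$ be equal or touching cells. Choose a unit vector $e$ such that $z=x_c+\frac32r\sigma(x_c)e$ lies in $X$, and let $c''$ be the cell containing $z$. Then $z\in A_c$, and
$$\sigma(x_{c''})^{-1}(x_{c'}-x_{c''})=-\tfrac32re+O(\ell+r^2).$$
For $L$ large and $\ell$ small, this gives $x_{c'}\in A_{c''}$. So $c\to c''\to c'$. Any sufficiently large odd $m$ now has the first property.

Next we show that any two words from $b$ with last cell $c$ are joined by a chain of neighbours. Fix $c_*\in F(b)$. Two consecutive cells of a word are either within $\varepsilon/50$ of each other, or both within $\varepsilon/50$ of the same component of $\partial X$. Join their centres by a segment in the first case, and by a curve along that component in the second. Join $x_{c_*}$ to the first centre in the same way. All points within $\varepsilon/50$ of $\partial X$ are at mutual $d$-distance at most $2/R$. Hence the word is within Fréchet distance $\varepsilon/10$ of a curve in $\overline X$ from $x_{c_*}$ to $x_c$.

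Conversely, every such curve is within $\varepsilon/10$ of a word from $b$ ending in $c$. To see this, sample the curve finely and join successive cells by the two-step connections above. Since $\overline X$ is convex, any two such curves are joined by a linear homotopy with fixed endpoints. A fine subdivision of the homotopy gives the chain of neighbours.

We may therefore choose a finite set $\mathcal S$ of words from $b$ that contains all words of length at most $m+1$, and whose words with any given last cell are connected within $\mathcal S$. Let $\bar m\ge m+1$ be the largest length in $\mathcal S$. Define
$$\mathcal T_b=\{\text{words }\omega\omega':\ \omega\in\mathcal S,\ 0\le|\omega'|\le\bar m\}.$$
This set contains every word of length at most $\bar m+1$. That gives property 1 and, since words of $\mathcal S$ have length at most $\bar m$, closure under prefixes.

For property 2, replace the last cell of $\omega\omega'$ by any other permitted cell. If $\omega'$ is nonempty, the result has the same form. Otherwise the result has length at most $\bar m$. In both cases it lies in $\mathcal T_b$.

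For property 3, deform $\omega$ within $\mathcal S$ into a word of length $m$ with the same last cell, keeping $\omega'$ attached. This is a chain of neighbours in $\mathcal T_b$. If $\omega'$ is nonempty, transfer its first cell to the prefix, which then has length $m+1$ and again belongs to $\mathcal S$. By induction on $|\omega'|$, every word of $\mathcal T_b$ is connected within $\mathcal T_b$ to a word of $\mathcal S$. ∎

**Proof (Lemma 5.3).** *Matching the final label.* For the first path, put
$$\pi(j)=\mathbb P(j_m=j),\qquad P(j,j')=\mathbb P(j_{m+1}=j'\mid j_m=j).$$
The labels need not form a Markov chain; we use $P$ only as a stochastic matrix. Its entries obey (5.1). Following words of length $m$, which exist by Lemma 5.2, we get
$$\pi(j)\ge C^{-1}|j|,\qquad P(j,j')\le C|j'|,\qquad P^m(j,j')\ge C^{-1}|j'|.\tag{8.2}$$

Let the row vector $e$ be the law of the final label of the second path minus that of the first, both under the reference rule. Then $\sum_je(j)=0$ and $|e(j)|\le C\eta|j|$. The last inequality in (8.2) is a Doeblin condition with constant independent of $\delta$. Thus $\|eP^k\|_1\le C\eta\theta^k$ for some $\theta<1$ independent of $\delta$. The middle inequality gives $|eP^{k+1}(j)|\le C\|eP^k\|_1|j|$. Consequently $a=\sum_{k\ge0}eP^k$ satisfies
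$$a-aP=e,\qquad|a(j)|\le C\eta|j|.$$

Set $g=a/\pi$. Then $|g|\le C\eta$, so the $g$-rule is defined for small $\eta$. Passing to this rule changes the law of the final label of the first path by $a-aP=e$. The two final labels now have the same law.

*Matching the words.* Fix a label $j$. Let $\lambda(\omega)$ and $\lambda'(\omega)$ be the probabilities of the outcome $(\omega,j)$ for the two paths. Here $\omega$ ranges over the words of $\mathcal T_b$ ending in the cell of $j$. The two vectors have equal sums. By (5.1), the profile bound and the bound on $g$,
$$\min_\omega\lambda(\omega)\ge(C^{-1}-C\eta)|j|,\qquad\|\lambda-\lambda'\|_1\le C\eta|j|.$$
For $\eta$ small, independently of $\delta$, we thus have $\min\lambda\ge\|\lambda-\lambda'\|_1$.

By Lemma 5.2, the neighbour graph on these words has a spanning tree. Take the unique flow on this tree with divergence $\lambda-\lambda'$. The flow from a vertex along an edge equals the deficit of the subtree behind that edge. These subtrees are disjoint, so the total flow leaving a vertex is at most $\|\lambda-\lambda'\|_1$.

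Each vertex can therefore send its entire outflow from its own original mass and keep the rest. This transforms $\lambda$ into $\lambda'$, and no mass crosses more than one edge. Combining these transports over all $j$ gives the coupling. ∎

**Proof (Lemma 5.4).** *Part 1.* Let $\xi$ be the given solution. Define $\xi'$ from $x'$ with the same input and with noise
$$\mathsf d\mathbb W'=(I-2ee^T)\,\mathsf d\mathbb W,\qquad e=\frac{\sigma(\xi)^{-1}Z}{\|\sigma(\xi)^{-1}Z\|},\quad Z=\xi-\xi'.$$
Do this until the first time $S$ at which the paths meet or one of them has moved $\ell/10$. Afterwards use $\mathsf d\mathbb W'=\mathsf d\mathbb W$. Then $\mathbb W'$ is a Brownian motion, so $\xi'$ is admissible.

Before $S$, the drift of $Z$ is $O(\|Z\|)$ and its diffusion coefficient is $2\sigma(\xi)ee^T+O(\|Z\|)$. The vector $\sigma(\xi)e$ is parallel to $Z$. By Itô's formula, $\|Z\|$ has bounded drift, and its quadratic variation grows at a rate bounded above and below by positive constants. So the probability that $S>t$ is at most $C(\delta/\sqrt t+\sqrt t)$. The probability that either path moves $\ell/10$ by time $t$ is at most $Ct$. Taking $t=\delta$, the paths fail to meet at $S$ with probability at most $C\sqrt\delta$.

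Use the same auxiliary variables for both paths. If the paths meet at $S$, all their labels agree. By Lemma 5.1, the failure event contributes at most $C\sqrt\delta\,|j|$ to each profile entry of either path. This proves part 1.

*Part 2.* Otherwise there are two sequences of laws, the first admissible, whose Prokhorov distance tends to zero while their profiles stay $\eta'$ apart. Passing to a subsequence, we may assume that the pixel is fixed and that both sequences converge to one law $\mathbb Q$.

Under $\mathbb Q$ the drift is locally bounded, so exits occur in finite time. Returns also occur in finite time. If they did not, the approximating admissible solutions would avoid the ball of Assumption 2.3 for arbitrarily long periods, from a bounded set and with probability bounded below.

The exit estimate in the proof of Lemma 5.1 applies to $\mathbb Q$, so exit points almost surely avoid pixel boundaries. For a fixed continuous path, the hitting and exit times in a step are monotone in $s$ and $s'$. For all but countably many values of these parameters, they are therefore continuous under perturbations of the path and of the starting time of the step. The added uniform vector makes the choice of cell almost surely locally constant.

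By induction, any fixed number of labels is almost surely locally constant as a function of the path. Both sequences of profiles therefore converge to the profile of $\mathbb Q$. There are finitely many labels, so this is a contradiction. ∎

**Proof (Theorem 3.2).** Take $\eta$ from Lemma 5.3, and then $\delta$ and $\gamma$ from Lemma 5.4 with $\eta'=\eta/8$. Choose $\tau_0\le\delta$ so that, for $\tau\le\tau_0$, transitions have length at most $\delta$, (C3) holds, and the distance in (C2) is less than $\gamma$ near $X$.

After decreasing $\tau_0$, all steps of the MDP are almost surely finite. Returns are finite by (C3). By (C2), from any state near $X$ and under any policy, the run leaves a fixed neighbourhood of $X$ within a fixed time with probability at least $1/2$. Hence exits are finite too.

*Imitating one cycle.* Suppose both systems start at a pixel $q$. Choose finitely many admissible solutions from the centre of $q$ whose profiles form an $\eta/8$-net of all such profiles. Their reflected copies give a finite list of solutions from each point within $\delta$ of $q$, depending measurably on that point. Likewise, choose for each state of the MDP within $\delta$ of $q$ finitely many policies whose profiles form an $\eta/8$-net.

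By Lemma 5.4 and (C2), every profile of either system is within $\eta$ of the profile of a listed behaviour of the other. Selecting the first such behaviour is a measurable operation.

*The coupling.* Call the system whose controller is given the *leader*, and the other the *follower*. Initially both start at the pixel containing $x_0$. Suppose some cycles have been constructed, with joint history $H$, and that both current states are within $\delta$ of a pixel $q$.

Conditionally on $H$, the future of the leader is again generated by an admissible input or a policy. Select a listed behaviour of the follower whose profile is within $\eta$ of the leader's conditional profile. Apply Lemma 5.3 with $\Sigma$ as the first path and the MDP as the second. End the cycle of $\Sigma$ by the resulting $g$-rule. End the cycle of the MDP by the reference rule, and then complete its current transition.

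Let the leader run its cycle. With fresh randomness, draw the follower's outcome from the coupling of Lemma 5.3, given the leader's outcome. Then draw the follower's whole cycle from its conditional law given that outcome. The final labels agree, so both systems again start at a common pixel, and the construction continues.

*The marginals.* The leader is only observed, so its law is unchanged. Given $H$, the follower's cycle has exactly the law produced by its selected behaviour and stopping rule.

The same joint law can therefore be generated in the opposite order. The follower runs its selected behaviour until its cycle ends. It then samples a fictitious cycle of the leader from the conditional law given its own outcome, and appends both cycles to $H$. This procedure uses only past observations and fresh randomness. It defines an admissible input or a policy for the follower.

*Closeness.* In each cycle, the path of $\Sigma$ is within Fréchet distance $\varepsilon/10$ of its word. The sequence of MDP states, omitting the last, is within $\varepsilon/10+\delta$ of its word. The two words are within $\varepsilon/2$ of each other. The total is less than $\varepsilon$. By continuity of $\xi$, we can assign to these MDP states consecutive time intervals of positive length on which the distance is at most $\varepsilon$.

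Every cycle contains an MDP transition and a displacement of $\xi$ of at least a fixed size. As $\xi$ is continuous, the cycles exhaust both time axes. Concatenating the assignments gives Definition 3.1. ∎

**Proof (Theorem 3.3).** Suppose $\xi$ and $\hat\xi$ $\varepsilon$-shadow each other, and let $t\in[t_k,t_{k+1})$. We claim that
$$(\hat\xi,k)\models\varphi\ \Rightarrow\ (\xi,t)\models\varphi^\varepsilon,\qquad(\xi,t)\models\varphi\ \Rightarrow\ (\hat\xi,k)\models\varphi^\varepsilon.$$
We use induction on $\varphi$. Atoms, conjunctions and disjunctions are immediate.

For the temporal operators, represent each index $k'\ge k$ by the time $\max\{t,t_{k'}\}$, and each time $t'\ge t$ by the index of its interval. The indices in $[k,k')$ correspond exactly to the times in $[t,\max\{t,t_{k'}\})$. This transfers a witness for $\mathsf U$ in either direction. The formula $\varphi_1\mathsf R\varphi_2$ says that each present or future position satisfies $\varphi_2$ or is preceded by a present or future position satisfying $\varphi_1$. The same correspondence transfers this condition.

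Now apply the claim under the two couplings of Theorem 3.2 and take suprema. ∎

**Proof (Theorem 4.1).** Put $S=\sum_i\mu_iS_i$. By (4.1), the generator of the interconnection satisfies $\mathcal LS\le\sum_i\mu_i(\psi_i-\alpha_i(\|x_i\|))$. This is at most $-1$ outside some ball. By Dynkin's formula, the mean hitting time of that ball from $x$ is at most $S(x)$ under every input, so Assumption 2.3 holds.

The diffusion coefficient is block diagonal, so Assumption 2.2 holds. Rounding and clipping act coordinatewise, so the interconnection of the grid abstractions is the grid abstraction of the interconnection. Proposition 2.6 completes the proof. ∎

**Proof (Theorem 4.2).** The controller does not know how $w$ is generated, so it cannot compute the coupling used above. We replace that coupling with a minimax argument.

*A function on histories.* Form the product of the grid abstraction, the memory of the policy, and a deterministic Rabin automaton for $\varphi$. This is a finite MDP controlled by $\hat w$. Call an end component [BK08] *bad* if visiting exactly its states infinitely often violates $\varphi$. Once a bad component is reached, $\hat w$ can force a violation almost surely. So bad components are reached with probability at most $1-p$.

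Let $O$ be the set of plays for which at least one of the following occurs:

- a bad end component is reached;
- for some state–action pair, one of its possible successors, and some $i\ge1$, that successor fails to occur on uses $i,\dots,i+L_i$ of the pair.

Choose the $L_i$ so large that the second event has probability at most $(p-p')/2$ under every choice of $\hat w$. If that event does not occur, the pairs used infinitely often form an end component. Hence every violating play lies in $O$, and membership is witnessed by a finite prefix.

For a finite play $H$, put $v(H)=1-\sup_{\hat w}\mathbb P(O\mid H)$. Then $v$ takes values in $[0,1]$ and is a submartingale under every choice of $\hat w$. Its initial value is at least $(p+p')/2$, and it is eventually zero on every violating play.

*One cycle.* Use Section 5 with $(\nu,w)$ as the input. The controller stores a finite play $H$ whose last state $\hat x$ is within $\delta$ of the pixel $q$ containing the true state.

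It recovers $\mathbb W$ from $\xi$, $\nu$ and $w$, and simulates the reflected copy $\xi'$ from $\hat x$. It also simulates a continuation of $H$ under the given policy, with $\varsigma$ obtained from $\mathbb W'$ and $\hat w$ sampled from the past of $w$ as in the proof of Proposition 2.6. It applies the resulting inputs $\hat\nu(k)$ to $\Sigma$. By (8.1) and Lemma 5.4, for small $\delta$ and then small $\tau_0$, the true and simulated profiles differ by at most $\eta$. This holds uniformly in $w$, the policy and $H$.

For an outcome $(\omega,j)$, consider the extensions $H'$ of $H$ that can form one cycle with final label $j$ and a word neighbouring $\omega$. Let $\bar v(\omega,j)$ be the supremum of $v(H')$ over these extensions. By Lemma 5.3 and optional stopping, for every admissible $w$ and every initial point in $q$, there is $g$ such that the true outcome under the $g$-rule satisfies
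$$\mathbb E_g\,\bar v(\omega,j)\ge v(H).\tag{8.3}$$

The same is true for mixtures of internal inputs and initial points, because mixing preserves (5.1) and the profile bound. The left side of (8.3) is affine in $g$ and affine in the joint law of finitely many labels. The minimax theorem therefore gives a single $g$, depending only on $H$ and $q$, for which (8.3) holds against every $w$.

*Conclusion.* The controller ends cycle $i$ by this $g$-rule. It discards the simulated continuation and stores an extension $H_i$, among those defining $\bar v(\omega,j)$, with
$$v(H_i)\ge\bar v(\omega,j)-2^{-i-1}(p-p').$$
Then $\mathbb Ev(H_i)\ge p'$ for all $i\ge1$. The plays $H_i$ increase to an infinite play, which $\varepsilon$-shadows $\xi$ as in the proof of Theorem 3.2. Since $v$ is eventually zero on violating plays, the reverse Fatou lemma shows that this play satisfies $\varphi$ with probability at least $p'$. By the claim in the proof of Theorem 3.3, $\xi$ then satisfies $\varphi^\varepsilon$. ∎
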